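# Linear Speedup with Network-Independent Learning Rates Beyond Convexity: The Threshold for Exact-Diffusion

Claude

*Autonomous unpublished manuscript*

Abstract— **For strongly convex local costs, Exact-Diffusion achieves linear speedup with a learning rate that ignores the network. For nonconvex costs, existing analyses shrink the learning rate at least in proportion to the spectral gap $1-\lambda$. We show that this restriction is caused by negative curvature alone, and we determine it up to constants. Let the mixing matrix be symmetric and positive semidefinite, let the local costs be $L$-smooth and $m$-weakly convex with an average that is bounded below, and set $\tau=\lambda/(1-\lambda)$. Unmodified Exact-Diffusion achieves linear speedup for every learning rate $\alpha\le 1/(4L)$ with $\alpha m\tau\le 1/48$, and it can diverge whenever $\alpha m\tau>1$. Hence, if $m\tau\le L/12$, the learning rate $1/(4L)$ is admissible. With exact gradients it then gives the $O(L/\varepsilon^2)$ complexity of centralized gradient descent, with no network factor, for stationarity measured by the Moreau envelope. No zero-respecting algorithm has a better threshold: for small $\varepsilon$, every such algorithm needs $\Omega(\sqrt{mL/(1-\lambda)}/\varepsilon^2)$ communication rounds in the worst case. When $m\tau\ge L$, Exact-Diffusion with Chebyshev gossip attains this bound without logarithmic factors.**

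## I. INTRODUCTION

We consider $n$ nodes that communicate over a graph and seek a stationary point of

$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}F_i(x;\xi_i),\qquad x\in\mathbb R^d. \tag{1}
$$

Node $i$ can sample stochastic gradients of $f_i$ and exchange vectors with its neighbors. Standard methods for (1) include D-SGD [2], [3], Exact-Diffusion/NIDS/D$^2$ [4]–[6], and gradient tracking (GT) [7], [8]. They enjoy linear speedup: for a learning rate $\alpha$ and noise variance $\sigma^2$, the leading noise term in their error is $O(\alpha\sigma^2/n)$.

Most proofs of this property need $\alpha=O((1-\lambda)/L)$, where $L$ is the smoothness constant and $\lambda$ is the mixing rate. The nodes rarely know $\lambda$, and on a ring this learning rate is smaller than the centralized one by a factor of order $n^2$. Li, Shi and Yan [5] removed the restriction for deterministic convex problems. Yuan, Alghunaim and Yuan [1] then proved linear speedup for all $\alpha\le1/(4L)$, provided that every $f_i$ is strongly convex.

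Many applications are nonconvex, and there the restriction has remained. To our knowledge, the best available condition for Exact-Diffusion is still $\alpha=O((1-\lambda)/L)$ [8]. Recent work refines the spectral dependence of related methods [9], [10] or adds compression [11], but does not lift this condition. The theory therefore has a jump: an arbitrarily small amount of negative curvature costs the whole factor $1-\lambda$. The known $\Omega(L/(\sqrt{1-\lambda}\,\varepsilon^2))$ lower bounds [12], [13] do not explain this jump, because their instances have negative curvature of order $L$.

This paper locates the point at which network independence ends. Let $m$ bound the negative curvature of the local costs, and let $\tau=\lambda/(1-\lambda)$. For symmetric positive semidefinite mixing matrices, we prove three results.

First, Exact-Diffusion achieves linear speedup whenever $\alpha\le1/(4L)$ and $\alpha m\tau\le1/48$ (Theorems 1 and 2). No uniform bound on data heterogeneity is needed. Linear speedup holds for both the gradient of $f$ and the gradient of its Moreau envelope. For the latter, the network enters the error bound only through the $O(\alpha^2\sigma^2)$ term.

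Second, the condition on $\alpha m\tau$ is sharp up to the factor 48. If $\alpha m\tau>1$, Exact-Diffusion diverges on a quadratic problem with a strongly convex average (Theorem 3).

Third, the resulting threshold $1-\lambda\asymp m/L$ is not specific to Exact-Diffusion. When $1-\lambda\ll m/L$, no zero-respecting algorithm matches the worst-case rate of centralized gradient descent (Theorem 4). In that regime we determine the optimal number of rounds up to constants (Corollary 1). Table I compares these results with earlier ones.

TABLE I: Admissible learning rates, and communication rounds needed for $\varepsilon$-stationarity with exact gradients. Constants and initial errors are omitted, and $\lambda\ge1/2$. Rows marked † use the Moreau envelope; see also Remark 2.

| METHOD | LOCAL COSTS | LEARNING RATE | ROUNDS |
|---|---|---|---|
| ED [1] | strongly convex | $\frac1L$ | linear convergence |
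| ED, GT [7], [8] | nonconvex | $\frac{1-\lambda}{L}$ | $\frac{L}{1-\lambda}\varepsilon^{-2}$ |
| **ED (Thms. 1–3)** † | $m$-weakly convex | $\min\{\frac1L,\frac{1-\lambda}{m}\}$ | $(L+\frac{m}{1-\lambda})\varepsilon^{-2}$ |
| **Chebyshev ED (Cor. 1)** † | $m$-weakly convex | $\frac1L$ | $\big(L+\sqrt{\frac{mL}{1-\lambda}}\big)\varepsilon^{-2}$ |
| **Lower bound (Thm. 4)** | $m$-weakly convex | any | $\sqrt{\frac{mL}{1-\lambda}}\,\varepsilon^{-2}$ |

Neither standard proof technique reaches this range of learning rates. Convex analyses compare the iterates with a fixed solution, which need not attract them here. Nonconvex analyses treat the gradients as a perturbation of gossip, which requires $\alpha L\lesssim1-\lambda$. We instead compare the primal-dual iterate with an exponential average of its own past. The positive curvature then has a favorable sign, and gossip has to offset only the negative curvature.

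Several ingredients are borrowed. Averaging convexity inequalities over past iterates is the Zames–Falb multiplier technique [16], [17]. Zhang and Luo [18] use an exponential average inside a nonconvex primal-dual algorithm, whereas ours appears only in the proof. The Moreau envelope criterion follows Davis and Drusvyatskiy [14], and was applied to decentralized subgradient methods in [15]. Our hard instance is a variant of the nonconvex chain of Carmon et al. [19], used for weakly convex lower bounds in [20]. We split it across the network as in [12], [21].

**Notations.** Bold symbols stack local vectors, as in $\mathbf x=\mathrm{col}\{x_1,\dots,x_n\}$. We write

$$
\bar x=\frac1n\sum_i x_i,\qquad \mathbf x_\perp=\mathbf x-\mathbf 1\otimes\bar x,\qquad \mathbf f(\mathbf x)=\sum_i f_i(x_i).
$$

For the mixing matrix $W$, we set $\mathbf W=W\otimes I_d$, $\mathbf B=(\mathbf I-\mathbf W)^{1/2}$, and $\|\mathbf y\|_{\mathbf W}^2=\langle\mathbf y,\mathbf W\mathbf y\rangle$. Unless other limits are shown, sums over $k$ run from $0$ to $T-1$.

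## II. ALGORITHM AND ASSUMPTIONS

### A. Exact-Diffusion

Let $\mathbf h^k=\mathrm{col}\{\nabla F_i(x_i^k;\xi_i^k)\}$ collect the stochastic gradients. Starting from $\boldsymbol\psi^0=\mathbf x^0=\mathbf 1\otimes x^0$, Exact-Diffusion [4], [5] performs

$$
\boldsymbol\psi^{k+1}=\mathbf x^k-\alpha\mathbf h^k,\qquad
\mathbf x^{k+1}=\mathbf W(\boldsymbol\psi^{k+1}+\mathbf x^k-\boldsymbol\psi^k). \tag{2}
$$

We write $\mathbf g^k=\nabla\mathbf f(\mathbf x^k)$ for the true gradients and $\mathbf s^k=\mathbf h^k-\mathbf g^k$ for the noise.

### B. Assumptions

**Assumption 1** (COMBINATION MATRIX). *$W$ is symmetric and positive semidefinite, $W\mathbf 1=\mathbf 1$, and $\lambda\triangleq\|W-\frac1n\mathbf 1\mathbf 1^T\|<1$.* ■

**Assumption 2** (COST FUNCTIONS). *Each $\nabla f_i$ is $L$-Lipschitz, and each $f_i+\frac m2\|\cdot\|^2$ is convex, where $0\le m\le L$. Moreover, $f^\star\triangleq\inf f>-\infty$.* ■

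Every $L$-smooth function satisfies the convexity condition with $m=L$, so Assumption 2 includes the usual nonconvex setting. The individual costs need not be bounded below.

**Assumption 3** (GRADIENT NOISE). *Conditioned on all samples drawn before iteration $k$, the vectors $s_1^k,\dots,s_n^k$ are independent, have mean zero, and have second moments at most $\sigma^2$.* ■

Throughout, we use

$$
\tau\triangleq\frac{\lambda}{1-\lambda},\qquad
\Delta\triangleq f(x^0)-f^\star+\frac{4\alpha}{n}\sum_{i=1}^n\|\nabla f_i(x^0)\|^2. \tag{3}
$$

### C. Stationarity measure

For $\nu>m$, the Moreau envelope of $f$ is

$$
M_\nu(x)=\min_u\Big\{f(u)+\frac\nu2\|u-x\|^2\Big\}.
$$

The minimizer $u(x)$ is unique and $M_\nu$ is differentiable [14], with

$$
f^\star\le M_\nu\le f,\qquad \nabla M_\nu(x)=\nu(x-u(x))=\nabla f(u(x)). \tag{4}
$$

Thus $\|\nabla M_\nu(x)\|\le\varepsilon$ places $x$ within distance $\varepsilon/\nu$ of an $\varepsilon$-stationary point of $f$.

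If $\nu\ge2m$, then $\nabla M_\nu$ is $\nu$-Lipschitz. Indeed, for $a=x-x'$ and $b=u(x)-u(x')$, weak convexity and (4) give $\langle a,b\rangle\ge(1-m/\nu)\|b\|^2\ge\frac12\|b\|^2$. Hence $\|a-b\|\le\|a\|$.

## III. STABILITY ANALYSIS OF EXACT-DIFFUSION

### A. Filtered primal-dual update

Recursion (2) has the following primal-dual form [1], [22], with $\mathbf y^0=0$:

$$
\mathbf v^{k+1}=\mathbf x^k-\alpha\mathbf h^k-\mathbf B\mathbf y^k,\quad
\mathbf x^{k+1}=\mathbf W\mathbf v^{k+1},\quad
\mathbf y^{k+1}=\mathbf y^k+\mathbf B\mathbf v^{k+1}.
$$

Eliminating $\mathbf v^{k+1}$ gives $\mathbf y^k\in\mathrm{range}(\mathbf B)$ and

$$
\mathbf x^{k+1}=\mathbf x^k-\alpha\mathbf h^k-\mathbf B\mathbf y^{k+1},\qquad
\mathbf B\mathbf x^{k+1}=\mathbf W(\mathbf y^{k+1}-\mathbf y^k). \tag{5}
$$

In particular, $\bar x^{k+1}=\bar x^k-\alpha\bar h^k$.

For $k<0$, define $\mathbf x^k=\mathbf x^0$, $\mathbf y^k=0$ and $\mathbf h^k=0$. Then $\mathbf g^k=\mathbf g^0$ and $\mathbf s^k=-\mathbf g^0$ for $k<0$. Since $\mathbf B\mathbf x^0=0$, equations (5) hold for every integer $k$.

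Fix $\theta\in(0,1]$. We split any sequence $a^k$ into a slow part and a fast part:

$$
\hat a^k\triangleq\theta\sum_{j\ge1}(1-\theta)^{j-1}a^{k-j},\qquad \tilde a^k\triangleq a^k-\hat a^k. \tag{6}
$$

They are related by $\hat a^{k+1}-\hat a^k=\theta\tilde a^k$. Equations (5) are linear and time-invariant in $(\mathbf x,\mathbf y,\mathbf h)$, so both parts satisfy them. For the slow part, this means

$$
\alpha\hat{\mathbf h}^k=-\theta\tilde{\mathbf x}^k-\mathbf B\hat{\mathbf y}^{k+1},\qquad
\mathbf B\hat{\mathbf x}^k=\theta\mathbf W\tilde{\mathbf y}^{k-1}. \tag{7}
$$

We abbreviate

$$
Y_k=\|\tilde{\mathbf y}^k\|_{\mathbf W}^2,\qquad N_k=\|\mathbf B\tilde{\mathbf y}^k\|^2,\qquad Z_k=\|\tilde{\mathbf y}^k-\tilde{\mathbf y}^{k-1}\|_{\mathbf W}^2,
$$

all of which vanish for $k\le0$. On $\mathrm{range}(\mathbf B)$ we have $\mathbf W\preceq\tau\mathbf B^2$ and $\mathbf W^2\mathbf B^{-2}\preceq\tau\mathbf W$. Together with (5) and (7), this yields

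$$
Y_k\le\tau N_k,\qquad \|\hat{\mathbf x}^k_\perp\|^2\le\theta^2\tau Y_{k-1},\qquad \|\tilde{\mathbf x}^k_\perp\|^2\le\tau Z_k. \tag{8}
$$

Finally, let $G(\mathbf x)=\mathbf f(\mathbf x)+\frac m2\|\mathbf x\|^2$. This function is convex and $2L$-smooth, so its Bregman divergence satisfies

$$
\mathcal D(\mathbf a,\mathbf b)\triangleq G(\mathbf a)-G(\mathbf b)-\langle\nabla G(\mathbf b),\mathbf a-\mathbf b\rangle\ge\frac{\|\nabla G(\mathbf a)-\nabla G(\mathbf b)\|^2}{4L}. \tag{9}
$$

We compare the current iterate with its past through

$$
D_k\triangleq\theta\sum_{j\ge1}(1-\theta)^{j-1}\mathcal D(\mathbf x^{k-j},\mathbf x^k).
$$

### B. Stability analysis

The following estimate is the core of the paper. Its hypotheses involve $\alpha L$ and $\alpha m\tau$, but not the product $\alpha L\tau$.

**Lemma 1** (ENERGY BOUND). *Under Assumptions 1–3, suppose that $\alpha\le\frac1{4L}$, $\theta\in(0,1]$, $\theta\ge3\alpha m$, and $\theta\tau\le\frac1{16}$. For $T\ge1$, let $\mathcal E=4\alpha\Delta/\theta+26\alpha^2\sigma^2T$. Then*

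$$
\mathbb E\Big[\|\tilde{\mathbf x}^T\|^2+\sum_k\big(\theta\|\tilde{\mathbf x}^k\|^2+\alpha D_k+N_{k+1}+Z_{k+1}\big)\Big]\le n\mathcal E, \tag{10}
$$

$$
\frac1n\sum_k\mathbb E\|\mathbf x_\perp^k\|^2\le2\tau\mathcal E. \tag{11}
$$

*Proof:* See Appendix I. ■

**Lemma 2** (DESCENT DIRECTION). *Under Assumption 2, let $\nu>0$ and $\nu\ge3m$. For any $z\in\mathbb R^d$ and $\mathbf x\in\mathbb R^{nd}$, set $p=\nabla M_\nu(z)$ and $\bar g=\frac1n\sum_i\nabla f_i(x_i)$. Then*

$$
\langle\bar g,p\rangle\ge\frac23\|p\|^2-m\langle\bar x-z,p\rangle-\frac\nu n\mathcal D(\mathbf 1\otimes z,\mathbf x). \tag{12}
$$

*Proof:* Let $u=u(z)$. Convexity of $G$ at $\mathbf x$ and at $\mathbf 1\otimes u$ gives

$$
G(\mathbf 1\otimes u)\ge G(\mathbf 1\otimes z)-\mathcal D(\mathbf 1\otimes z,\mathbf x)+n\langle\bar g+m\bar x,u-z\rangle,
$$

$$
G(\mathbf 1\otimes z)\ge G(\mathbf 1\otimes u)+n\langle p+mu,z-u\rangle.
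$$

Add these inequalities, substitute $z-u=p/\nu$, and use $1-m/\nu\ge2/3$. ■

**Theorem 1** (NONCONVEX STABILITY). *Under Assumptions 1–3, let $\alpha,\nu>0$ satisfy*

$$
\alpha\le\frac1{4L},\qquad 3m\le\nu\le\frac1\alpha,\qquad \alpha\nu\tau\le\frac1{16}. \tag{13}
$$

*Then, for every $T\ge1$,*

$$
\frac1T\sum_k\mathbb E\|\nabla M_\nu(\bar x^k)\|^2\le\frac{44\Delta}{\alpha T}+260\,\alpha\nu\sigma^2. \tag{14}
$$

*Proof:* Take $\theta=\alpha\nu$, so that Lemma 1 applies. Let $z^k$ be the network average of $\hat{\mathbf x}^k$, and set $e^k=\bar x^k-z^k$ and $p^k=\nabla M_\nu(z^k)$. Then $e^0=0$ and

$$
z^{k+1}-z^k=\theta e^k,\qquad e^{k+1}-e^k=-\alpha\bar h^k-\theta e^k,\qquad n\|e^k\|^2\le\|\tilde{\mathbf x}^k\|^2.
$$

Consider $P_k=M_\nu(z^k)+\langle p^k,e^k\rangle$. Since $\nabla M_\nu$ is $\nu$-Lipschitz and $\theta\le1$,

$$
\begin{aligned}
P_{k+1}-P_k&\le-\alpha\langle p^k,\bar h^k\rangle+\tfrac{\nu\theta^2}{2}\|e^k\|^2+\langle p^{k+1}-p^k,e^{k+1}\rangle\\
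&\le-\alpha\langle p^k,\bar h^k\rangle+\nu\theta\|e^k\|^2+\tfrac{\nu\theta}{2}\|e^{k+1}\|^2.
\end{aligned}
$$

Also, $P_0\le f(x^0)$ and $P_T\ge M_\nu(\bar x^T)-\frac\nu2\|e^T\|^2\ge f^\star-\frac\nu2\|e^T\|^2$. Summing and taking expectations gives

$$
\alpha\sum_k\mathbb E\langle p^k,\bar g^k\rangle\le\Delta+\nu\,\mathbb E\|e^T\|^2+\frac{3\nu\theta}{2}\sum_k\mathbb E\|e^k\|^2. \tag{15}
$$

We next bound the left side from below. Any nonnegative $2L$-smooth function $\varphi$ satisfies $\|\nabla\varphi\|^2\le4L\varphi$, and hence $\varphi(\mathbf a+\mathbf w)\le2\varphi(\mathbf a)+2L\|\mathbf w\|^2$. Apply this to the convex function $\mathcal D(\cdot,\mathbf x^k)$. Jensen's inequality, (8) and $\theta\tau\le1/16$ give

$$
\alpha\mathcal D(\mathbf 1\otimes z^k,\mathbf x^k)\le2\alpha\mathcal D(\hat{\mathbf x}^k,\mathbf x^k)+\tfrac12\|\hat{\mathbf x}^k_\perp\|^2\le2\alpha D_k+N_{k-1}.
$$

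Moreover, $m\|e^k\|\|p^k\|\le\frac16\|p^k\|^2+\frac{\nu^2}6\|e^k\|^2$. Lemma 2 therefore implies

$$
\alpha\langle p^k,\bar g^k\rangle\ge\frac\alpha2\|p^k\|^2-\frac{\nu\theta}6\|e^k\|^2-\frac\nu n(2\alpha D_k+N_{k-1}).
$$

Combining this with (15) and (10), we obtain $\frac\alpha2\sum_k\mathbb E\|p^k\|^2\le\Delta+2\nu\mathcal E$.

Finally, $\|\nabla M_\nu(\bar x^k)\|^2\le2\|p^k\|^2+2\nu^2\|e^k\|^2$. Another use of (10) yields

$$
\alpha\sum_k\mathbb E\|\nabla M_\nu(\bar x^k)\|^2\le4\Delta+10\nu\mathcal E=44\Delta+260\alpha^2\nu\sigma^2T.\qquad■
$$

**Remark 1** (NETWORK-INDEPENDENT LEARNING RATE). *An admissible $\nu$ exists exactly when $\alpha\le\frac1{4L}$ and $\alpha m\tau\le\frac1{48}$. For $m>0$ one can take $\nu=3m$. The algorithm itself uses neither $m$ nor $\nu$. On every network with $m\tau\le L/12$, the choice $\alpha=\frac1{4L}$ is allowed, and for $\sigma=0$ the right side of (14) equals $176L\Delta/T$.* ■

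**Remark 2** (RECOVERING THE PROXIMAL POINT). *Let $\sigma=0$, $m>0$ and $\nu=3m$. The costs $f_i+\frac\nu2\|\cdot-x_i^k\|^2$ are $2m$-strongly convex and $4L$-smooth, and their average is minimized at $u(\bar x^k)$. By [1, Theorem 1], Exact-Diffusion applied to these costs with $\alpha=\frac1{4L}$ contracts its squared primal-dual error by the factor $\max\{(1-\frac m{2L})^2,\lambda\}$ per iteration. The nodes can thus compute $u(\bar x^k)$ at a linear rate. By (4), the gradient of $f$ at that point is the quantity bounded in (14).* ■

## IV. LINEAR SPEEDUP ANALYSIS OF EXACT-DIFFUSION

The noise term in (14) does not decrease with $n$. To obtain linear speedup, we apply Lemma 1 with a second value of $\theta$ and use its consensus bound.

**Theorem 2** (NONCONVEX LINEAR SPEEDUP). *Under Assumptions 1–3 and condition (13), for every $T\ge1$,*

$$
\frac1T\sum_k\mathbb E\|\nabla M_\nu(\bar x^k)\|^2\le\frac{44\Delta}{\alpha T}+\frac{\alpha\nu\sigma^2}{n}+91\,\tau\alpha^2\nu L\sigma^2, \tag{16}
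$$

$$
\frac1T\sum_k\mathbb E\|\nabla f(\bar x^k)\|^2\le\frac{2(1+8\alpha L\tau)^2\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{n}+52\,\tau\alpha^2L^2\sigma^2. \tag{17}
$$

*Proof:* Let $a=\alpha L\tau$ and $\Xi=\frac1n\sum_k\mathbb E\|\mathbf x_\perp^k\|^2$. Choose $\theta=1/\max\{1,16\tau\}$. By (13), $\theta\ge\alpha\nu\ge3\alpha m$, so (11) gives

$$
\Xi\le\frac{8\tau\alpha\Delta}{\theta}+52\tau\alpha^2\sigma^2T. \tag{18}
$$

We have $\mathbb E\|\bar s^k\|^2\le\sigma^2/n$ and $\|\nabla f(\bar x^k)-\bar g^k\|^2\le L^2\|\mathbf x^k_\perp\|^2/n$. Smoothness of $f$ and $\alpha L\le1/4$ then give

$$
\mathbb Ef(\bar x^{k+1})\le\mathbb E\Big[f(\bar x^k)-\frac\alpha2\|\nabla f(\bar x^k)\|^2-\frac{3\alpha}8\|\bar g^k\|^2+\frac{\alpha L^2}{2n}\|\mathbf x_\perp^k\|^2\Big]+\frac{\alpha^2L\sigma^2}{2n}.
$$

Summing over $k$, we get

$$
\sum_k\mathbb E\Big[\|\nabla f(\bar x^k)\|^2+\frac34\|\bar g^k\|^2\Big]\le\frac{2\Delta}\alpha+\frac{\alpha L\sigma^2T}n+L^2\Xi. \tag{19}
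$$

Insert (18) and use $1/\theta\le1+16\tau$. The coefficient of $\Delta/\alpha$ is at most $2+2a+128a^2\le2(1+8a)^2$, which proves (17).

For (16), let $S=\sum_k\mathbb E\|\nabla M_\nu(\bar x^k)\|^2$. Apply Lemma 2 with $z=\bar x^k$, noting that $\mathcal D(\mathbf 1\otimes\bar x^k,\mathbf x^k)\le L\|\mathbf x^k_\perp\|^2$. The $\nu$-smoothness of $M_\nu$ gives

$$
\frac23S\le\frac\Delta\alpha+\nu L\Xi+\frac{\alpha\nu}2\Big(\sum_k\mathbb E\|\bar g^k\|^2+\frac{\sigma^2T}n\Big).
$$

By (19), $\alpha\nu\le1$ and $\alpha L\le1/4$, it follows that

$$
S\le\frac{7\Delta}{2\alpha}+\frac{\alpha\nu\sigma^2T}n+\frac74\nu L\Xi.
$$

Using (18) and $\alpha\nu\le\theta$, we arrive at

$$
\frac ST\le\Big(\frac72+14a\Big)\frac\Delta{\alpha T}+\frac{\alpha\nu\sigma^2}n+91a\,\alpha\nu\sigma^2.
$$

This proves (16) when $a\le20/7$. When $a>20/7$, we have $91a>260$, and (16) follows from Theorem 1. ■

**Remark 3** (LINEAR SPEEDUP WITHOUT KNOWING $\lambda$). *Both noise floors have the form $O(\alpha\sigma^2/n)+O(\alpha^2)$ obtained in [1] for strongly convex costs. Let $\Delta_0$ be any number with*

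$$
f(x^0)-f^\star+\frac1{nL}\sum_i\|\nabla f_i(x^0)\|^2\le\Delta_0, \tag{20}
$$

*so that $\Delta\le\Delta_0$. Suppose that $m>0$ and $m\tau\le L/12$. Take $\nu=3m$ and $\alpha=\min\{\frac1{4L},\sqrt{n\Delta_0/(m\sigma^2T)}\}$, which does not involve $\lambda$. For every $T$, the right side of (16) is then*

$$
O\Big(\sqrt{\frac{m\Delta_0\sigma^2}{nT}}+\frac{(1+n\tau)L\Delta_0}{T}\Big).\qquad■
$$

## V. LIMITS OF NETWORK INDEPENDENCE

### A. Divergence beyond the threshold

A single concave node suffices to destabilize the method.

**Theorem 3** (DIVERGENCE). *Let $0<m\le L$, $\lambda\in(0,1)$ and $\alpha m\tau>1$. There exist a doubly stochastic $W$ with mixing rate $\lambda$ and scalar quadratic costs, satisfying Assumptions 1 and 2 with $f$ strongly convex, for which Exact-Diffusion with exact gradients has*

$$
\limsup_{k\to\infty}|\nabla f(\bar x^k)|^{1/k}>1.
$$

*Proof:* Let $n\ge3$, $W=\lambda I+\frac{1-\lambda}n\mathbf 1\mathbf 1^T$ and $x^0=0$. Take $f_1(x)=x-\frac m2x^2$ and $f_i(x)=\frac L2x^2$ for $i\ge2$. Their average is strongly convex.

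Define the generating functions $X_n(\zeta)=\sum_{k\ge0}\bar x^k\zeta^k$ and $A_n(\zeta)=\sum_{k\ge0}x_1^k\zeta^k$. The network average and the first row of (2) give

$$
\big(1-(1-\alpha L)\zeta\big)X_n=\frac{\alpha\zeta}n\Big((L+m)A_n-\frac1{1-\zeta}\Big), \tag{21}
$$

$$
\chi(\zeta)A_n=-\alpha\lambda\zeta+(1-\lambda)X_n, \tag{22}
$$

where $\chi(\zeta)=1-\lambda(2+\alpha m)\zeta+\lambda(1+\alpha m)\zeta^2$.

The hypothesis is equivalent to $\lambda(1+\alpha m)>1$. Hence $\chi$ has a root $\zeta_0$ with $0<|\zeta_0|<1$. Take a small circle around $\zeta_0$, inside the unit disc, on which neither $\chi(\zeta)$ nor $1-(1-\alpha L)\zeta$ vanishes.

By (21)–(22), the rational functions $A_n$ converge uniformly on this circle to $-\alpha\lambda\zeta/\chi(\zeta)$ as $n\to\infty$. The limit has a pole at $\zeta_0$. By the maximum principle, $A_n$ therefore has a pole inside the circle for all large $n$. For such $n$, (21) shows that $X_n$ is not analytic in the unit disc. Thus $\limsup_k|\bar x^k|^{1/k}>1$, and the claim follows from strong convexity. ■

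In particular, for any $m>0$, no constant learning rate makes Exact-Diffusion converge on all networks.

### B. A lower bound for zero-respecting algorithms

We now ask whether another method could retain the centralized rate on worse networks. We use the standard zero-respecting model; see [13], [19].

The nodes start at $x^0=0$. A node *knows* a coordinate once it has computed a gradient, or received a message, that is nonzero in that coordinate. Its query points and messages must be supported on the coordinates it knows. In each round, nodes send messages to their neighbors. Between rounds they may evaluate any number of exact local gradients. The output may be any vector supported on coordinates known to at least one node.

The algorithm may be adaptive or randomized, and may use $W$, $L$ and $m$. The model includes Exact-Diffusion and GT, as well as their momentum, local-update and multi-gossip variants.

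**Theorem 4** (ROUND LOWER BOUND). *Let $0<m\le L$, $\lambda\in[0,1)$, $\Delta_0>0$ and $c=10^{-5}$, and suppose that $0<\varepsilon^2\le c\,m^{3/2}L^{-1/2}\Delta_0$. There exist a doubly stochastic $W$ with mixing rate $\lambda$ and local costs, satisfying Assumptions 1, 2 and (20), with the following property. If a zero-respecting algorithm uses at most*

$$
c\,\sqrt{\frac{mL}{1-\lambda}}\;\frac{\Delta_0}{\varepsilon^2} \tag{23}
$$

*rounds, then its output $x$ satisfies $\|\nabla f(x)\|>\varepsilon$, and $\|\nabla M_\nu(x)\|>\varepsilon$ for every $\nu>m$.*

*Proof:* See Appendix II. ■

Consequently, a worst-case guarantee of $O(L\Delta_0/\varepsilon^2)$ rounds requires $1-\lambda=\Omega(m/L)$. Up to a constant, this is the range in which Theorem 1 provides that guarantee. Outside this range, it is enough to strengthen the gossip step until the threshold is met.

**Corollary 1** (OPTIMAL ROUND COMPLEXITY). *Suppose that Assumptions 1, 2 and (20) hold, with $m,\lambda>0$ and $\sigma=0$. Let $R=\lceil\sqrt{12m\tau/L}\,\rceil$, let $\mathsf T_R$ be the Chebyshev polynomial of degree $R$, and set*

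$$
Q(t)=\frac{1+\mathsf T_R(2t/\lambda-1)}{1+\mathsf T_R(2/\lambda-1)}.
$$

*Run (2) with $Q(W)$ in place of $W$ and $\alpha=\frac1{4L}$. For $\varepsilon^2\le L\Delta_0$, it reaches $\min_k\|\nabla M_{3m}(\bar x^k)\|\le\varepsilon$ within*

$$
O\big((L+\sqrt{mL\tau})\,\Delta_0/\varepsilon^2\big)
$$

*rounds. For $m\tau\ge L$ and $\varepsilon$ as in Theorem 4, this is optimal among zero-respecting algorithms up to an absolute constant.*

*Proof:* We have $Q(1)=1$ and $\mathsf T_R(2/\lambda-1)=\mathsf T_R(1+2/\tau)\ge1+2R^2/\tau$. Hence $0\le Q\le\tau/(\tau+R^2)$ on $[0,\lambda]$. The matrix $Q(W)$ thus satisfies Assumption 1, and its value of $\tau$ is at most $\tau/R^2\le L/(12m)$. By Remark 1, $\lceil176L\Delta_0/\varepsilon^2\rceil$ iterations suffice, and each uses $R$ rounds. Optimality follows from (23) and $\tau\le1/(1-\lambda)$. ■

**Remark 4.** *Chebyshev gossip is standard [21] and requires knowledge of $\lambda$. One would also expect a proximal-point loop around an optimal strongly convex solver to attain (23) up to logarithmic factors. Corollary 1 needs no such outer loop and loses no logarithm. For $m\tau\ll L$, we do not claim that the rate of gradient descent is optimal.* ■

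## VI. CONCLUSION

For weakly convex local costs, the network restricts the learning rate of Exact-Diffusion through the negative curvature $m$ rather than the smoothness $L$. Up to constants, the centralized learning rate gives stability and linear speedup exactly when $1-\lambda\gtrsim m/L$. The same threshold decides whether any zero-respecting algorithm can match the worst-case rate of centralized gradient descent. It remains open whether the factor $(1+8\alpha L\tau)^2$ in (17) can be removed without the final phase of Remark 2.

## APPENDIX I
## PROOF OF LEMMA 1

Let $\mathbf q^k=\nabla G(\mathbf x^k)=\mathbf g^k+m\mathbf x^k$, and let $\hat G^k$ be the slow part of the sequence $G(\mathbf x^k)$. Define

$$
\Phi_k=\hat G^k-\frac m2\|\hat{\mathbf x}^k\|^2,\qquad C_k=\langle\hat{\mathbf y}^k,\mathbf B\hat{\mathbf x}^k\rangle,
$$

$$
V_k=\|\tilde{\mathbf x}^k\|^2+Y_k+\frac2\theta\big(\alpha\Phi_k+C_k-\alpha nf^\star\big).
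$$

Then $V_0=\frac{2\alpha n}\theta(f(x^0)-f^\star)$. We also write $J_k=\langle\tilde{\mathbf y}^k,\mathbf W\tilde{\mathbf y}^{k-1}\rangle$, so that $2J_k\le Y_k+Y_{k-1}$.

*Step 1: Energy of the fast part.* Apply (5) to the fast parts. Square the identity $\tilde{\mathbf x}^{k+1}+\mathbf B\tilde{\mathbf y}^{k+1}=\tilde{\mathbf x}^k-\alpha\tilde{\mathbf h}^k$, and use the second equation of (5) for the cross term. This gives

$$
\|\tilde{\mathbf x}^{k+1}\|^2+Y_{k+1}+N_{k+1}+Z_{k+1}=\|\tilde{\mathbf x}^k\|^2+Y_k-2\alpha\langle\tilde{\mathbf h}^k,\tilde{\mathbf x}^k\rangle+\alpha^2\|\tilde{\mathbf h}^k\|^2. \tag{24}
$$

By (7), $C_{k+1}-C_k=\theta\langle\hat{\mathbf y}^{k+1},\mathbf B\tilde{\mathbf x}^k\rangle+\theta^2J_k$. Substituting the expression for $\hat{\mathbf h}^k$ from (7), we obtain

$$
\alpha\langle\tilde{\mathbf h}^k,\tilde{\mathbf x}^k\rangle=\alpha\langle\mathbf g^k+\mathbf s^k,\tilde{\mathbf x}^k\rangle+\theta\|\tilde{\mathbf x}^k\|^2+\frac{C_{k+1}-C_k}\theta-\theta J_k. \tag{25}
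$$

*Step 2: Weak convexity.* The definitions of $D_k$ and of the filter give

$$
\langle\mathbf q^k,\tilde{\mathbf x}^k\rangle=D_k+\frac{\hat G^{k+1}-\hat G^k}\theta,\qquad
\langle\mathbf x^k,\tilde{\mathbf x}^k\rangle\le\|\tilde{\mathbf x}^k\|^2+\frac{\|\hat{\mathbf x}^{k+1}\|^2-\|\hat{\mathbf x}^k\|^2}{2\theta}.
$$

Therefore,

$$
\langle\mathbf g^k,\tilde{\mathbf x}^k\rangle\ge D_k+\frac{\Phi_{k+1}-\Phi_k}\theta-m\|\tilde{\mathbf x}^k\|^2. \tag{26}
$$

By (9) and Jensen's inequality, $\|\tilde{\mathbf q}^k\|^2\le4LD_k$. Since $\tilde{\mathbf h}^k=\tilde{\mathbf q}^k-m\tilde{\mathbf x}^k+\tilde{\mathbf s}^k$ and $\alpha m\le\alpha L\le1/4$,

$$
\begin{aligned}
\alpha^2\|\tilde{\mathbf h}^k\|^2&\le\alpha^2\big(\tfrac32\|\tilde{\mathbf q}^k\|^2+6m^2\|\tilde{\mathbf x}^k\|^2+6\|\tilde{\mathbf s}^k\|^2\big)\\
&\le\tfrac32\alpha D_k+\tfrac32\alpha m\|\tilde{\mathbf x}^k\|^2+6\alpha^2\|\tilde{\mathbf s}^k\|^2.
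\end{aligned} \tag{27}
$$

Combine (24)–(27) and use $2\theta-\frac72\alpha m\ge\frac\theta2$. The result is

$$
\begin{aligned}
&V_{k+1}+N_{k+1}+Z_{k+1}+\tfrac\theta2\|\tilde{\mathbf x}^k\|^2+\tfrac\alpha2D_k\\
&\qquad\le V_k+\theta(Y_k+Y_{k-1})+6\alpha^2\|\tilde{\mathbf s}^k\|^2-2\alpha\langle\mathbf s^k,\tilde{\mathbf x}^k\rangle.
\end{aligned} \tag{28}
$$

*Step 3: A lower bound on $V_k$.* Let $\mathbf w=-\hat{\mathbf x}^k_\perp$, so that $\hat{\mathbf x}^k+\mathbf w$ is a consensus vector. Average (9) over $\mathbf a=\mathbf x^{k-j}$ with $\mathbf b=\hat{\mathbf x}^k$. This gives

$$
\hat G^k\ge G(\hat{\mathbf x}^k)+\frac1{4L}\|\hat{\mathbf q}^k-\nabla G(\hat{\mathbf x}^k)\|^2.
$$

Smoothness and Young's inequality then yield

$$
G(\hat{\mathbf x}^k+\mathbf w)\le\hat G^k+\langle\hat{\mathbf q}^k,\mathbf w\rangle+2L\|\mathbf w\|^2.
$$

Subtracting $\frac m2\|\hat{\mathbf x}^k+\mathbf w\|^2$, we find that

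$$
nf^\star\le\Phi_k+\langle\hat{\mathbf g}^k,\mathbf w\rangle+2L\|\mathbf w\|^2.
$$

By (7) and $\mathbf B\mathbf w=-\mathbf B\hat{\mathbf x}^k$,

$$
\alpha\langle\hat{\mathbf g}^k,\mathbf w\rangle=C_k+\theta^2J_k-\theta\langle\tilde{\mathbf x}^k,\mathbf w\rangle-\alpha\langle\hat{\mathbf s}^k,\mathbf w\rangle.
$$

Consequently, using $\alpha L\le1/4$ and $\theta\le1$,

$$
\begin{aligned}
V_k&\ge\|\tilde{\mathbf x}^k\|^2+Y_k-2\theta J_k+2\langle\tilde{\mathbf x}^k,\mathbf w\rangle+\frac{2\alpha}\theta\langle\hat{\mathbf s}^k,\mathbf w\rangle-\frac{\|\mathbf w\|^2}\theta\\
&\ge\frac12\|\tilde{\mathbf x}^k\|^2+Y_k-2\theta J_k-\frac{\alpha^2}\theta\|\hat{\mathbf s}^k\|^2-\frac4\theta\|\mathbf w\|^2.
\end{aligned}
$$

By (8), $\frac4\theta\|\mathbf w\|^2\le\frac14Y_{k-1}\le\frac12(Y_k+Z_k)$. Hence

$$
V_k\ge\frac12\|\tilde{\mathbf x}^k\|^2-\frac12Z_k-\theta(Y_k+Y_{k-1})-\frac{\alpha^2}\theta\|\hat{\mathbf s}^k\|^2. \tag{29}
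$$

*Step 4: Summation.* For $k\ge0$,

$$
\hat{\mathbf s}^k=-(1-\theta)^k\mathbf g^0+\theta\sum_{j=1}^k(1-\theta)^{j-1}\mathbf s^{k-j}.
$$

Assumption 3 therefore gives $\mathbb E\langle\mathbf s^k,\tilde{\mathbf x}^k\rangle=0$ and

$$
\mathbb E\|\hat{\mathbf s}^k\|^2\le(1-\theta)^{2k}\|\mathbf g^0\|^2+\theta n\sigma^2,\qquad
\mathbb E\|\tilde{\mathbf s}^k\|^2\le(1-\theta)^{2k}\|\mathbf g^0\|^2+2n\sigma^2.
$$

Sum (28) over $0\le k<T$ and apply (29) at $k=T$. The terms containing $Y$ add up to at most $2\theta\sum_kY_{k+1}\le\frac18\sum_kN_{k+1}$, and are absorbed on the left. After taking expectations, one half of the left side of (10) is at most

$$
V_0+\frac{7\alpha^2}\theta\|\mathbf g^0\|^2+13n\alpha^2\sigma^2T\le\frac{n\mathcal E}2.
$$

This proves (10). Finally, (8) and $\theta^2\tau\le1$ imply $\|\mathbf x^k_\perp\|^2\le2\tau(N_{k-1}+Z_k)$, which gives (11). ■

## APPENDIX II
## PROOF OF THEOREM 4

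In this appendix, $x_j$ denotes the $j$-th coordinate of $x\in\mathbb R^N$, and $x_0\triangleq1$. Let $\delta=\frac m{2L}\le\frac12$ and $\varrho(t)=\min\{1,\max\{0,4t\}\}$. Define

$$
\Upsilon(t)=\int_1^t(v-\varrho(v))\,dv,\qquad
H(x)=\frac12\sum_{j=1}^N(x_j-x_{j-1})^2+\delta\sum_{j=1}^N\Upsilon(x_j).
$$

We have $\Upsilon\ge0$, $\Upsilon(0)=3/8$ and $\Upsilon'(0)=0$. The slopes of $\Upsilon'$ lie in $[-3,1]$.

**Lemma 3** (LARGE GRADIENT). *If $N\ge2$ and $\|\nabla H(x)\|\le\delta^{3/4}/12$, then $x_j\ge1/4$ for all $j$.*

*Proof:* Let $A$ be the tridiagonal matrix with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Then

$$
\nabla H(x)=(A+\delta I)x-e_1-\delta\varrho(x),
$$

where $e_1$ is the first basis vector and $\varrho$ acts coordinatewise.

Set $w=(A+\delta I)^{-1}\nabla H(x)$ and $w_0=0$. Since $A\succeq0$, we have $\|w\|\le\|\nabla H(x)\|/\delta$ and $w^TAw\le\|\nabla H(x)\|^2/(4\delta)$. Thus

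$$
w_j^2=\sum_{l=1}^j(w_l-w_{l-1})(w_l+w_{l-1})\le2\|w\|\sqrt{w^TAw}\le\frac{\|\nabla H(x)\|^2}{\delta^{3/2}}\le\frac1{144}.
$$

We proceed by induction. Suppose that $x_l\ge1/4$ for $1\le l\le j$, where $0\le j<N$. Let $r\in[\frac12,1)$ solve $r+1/r=2+\delta$, and define

$$
\varphi_l=1-\frac{r^{j+1-l}}{1+r}\quad(l\le j+1),\qquad \varphi_l=\frac{r^{l-j}}{1+r}\quad(l\ge j).
$$

The two formulas agree at $l=j$ and $l=j+1$. The sequence is decreasing, lies in $(0,1)$, and satisfies

$$
(2+\delta)\varphi_l-\varphi_{l-1}-\varphi_{l+1}=\delta\,\mathbb 1[l\le j].
$$

Restrict $\varphi$ to $1,\dots,N$. Because $\varphi_0\le1$ and $\varphi_{N+1}\le\varphi_N$, we have, entrywise,

$$
(A+\delta I)\varphi\le e_1+\delta\varrho(x)=(A+\delta I)(x-w).
$$

The matrix $A+\delta I$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence $x-w\ge\varphi$, and $x_{j+1}\ge\frac r{1+r}-\frac1{12}\ge\frac14$. ■

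*The network.* Let $\gamma=1-\lambda$. If $\gamma\le1/9$, take a path with $n=3p$ nodes, where $p=\lfloor1/(3\sqrt\gamma)\rfloor$. With $\mathcal L$ its Laplacian, set

$$
W=I-\frac t4\mathcal L,\qquad t=\frac\gamma{\sin^2(\pi/(2n))}\le\gamma n^2\le1.
$$

The eigenvalues of $W$ are $1-t\sin^2(\pi j/(2n))$ for $0\le j<n$. If $\gamma>1/9$, take $n=3$, $p=1$ and $W=\lambda I+\frac\gamma3\mathbf 1\mathbf 1^T$.

In both cases $W$ is doubly stochastic and satisfies Assumption 1 with mixing rate $\lambda$. Let $S_1$ and $S_2$ be the first and last $p$ nodes. Their graph distance $\ell$ is at least $1/(3\sqrt\gamma)$.

*The costs.* Call $(x_j-x_{j-1})^2$ the $j$-th link. Nodes in $S_1$ own the odd links, nodes in $S_2$ own the even links, and the other nodes own none. Define

$$
H_i(x)=\frac32\sum_{j\text{ owned by }i}(x_j-x_{j-1})^2+\delta\sum_{j=1}^N\Upsilon(x_j),\qquad f_i(x)=\frac{Lb^2}7H_i(x/b),
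$$

where

$$
b=\frac{84\,\varepsilon}{L\delta^{3/4}},\qquad N=\Big\lfloor\frac{L\sqrt\delta\,\Delta_0}{1008\,\varepsilon^2}\Big\rfloor.
$$

The condition on $\varepsilon$ ensures $N\ge2/\delta\ge4$. The average of the $H_i$ is $H$.

The links owned by one node involve disjoint coordinates, so the curvature of $H_i$ lies in $[-3\delta,6+\delta]$. Hence each $f_i$ is $L$-smooth and $m$-weakly convex.

Moreover, $\nabla H_i(0)=-3e_1$ for $i\in S_1$, and $\nabla H_i(0)=0$ otherwise. Since $H\ge0$, the left side of (20) is at most

$$
\frac{Lb^2}7\Big(\frac12+\frac{3\delta N}8+\frac37\Big)\le\frac{Lb^2}7\,\delta N\le\Delta_0.
$$

*Progress of an algorithm.* Since $\Upsilon'(0)=0$, a gradient evaluation can reveal a new coordinate only through a link that the node owns. Fix $j\ge1$. Until coordinate $j+1$ appears somewhere, coordinate $j$ can be revealed only at owners of link $j$, and it travels at most one edge per round. Coordinate $j+1$ first appears at an owner of link $j+1$ that already knows coordinate $j$. Thus at least $\ell$ rounds separate the first appearances of consecutive coordinates.

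After $K$ rounds, only the first $1+K/\ell$ coordinates can be known. The quantity (23) is at most $\ell N/4$, and $1+N/4\le N/2$. The output $x$ therefore has at least $N/2$ zero coordinates.

*Stationarity.* By Lemma 3 and the choice of $b$, any point $u$ with $\|\nabla f(u)\|\le\varepsilon$ has all coordinates at least $b/4$. Hence $\|\nabla f(x)\|>\varepsilon$.

Suppose that $\|\nabla M_\nu(x)\|\le\varepsilon$ for some $\nu>m$. By (4), all coordinates of $u(x)$ are then at least $b/4$. Consequently,

$$
\|\nabla M_\nu(x)\|=\nu\|x-u(x)\|\ge2L\delta\cdot\frac b4\sqrt{\frac N2}\ge\frac{Lb\sqrt\delta}2\ge42\,\varepsilon,
$$

a contradiction. ■
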